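# GROUP FAIRNESS UNDER COVARIATE AND CONCEPT SHIFTS: TIGHT EXCESS RISK BOUNDS AND A TRICHOTOMY

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that is optimal under a group fairness constraint with tolerance $\alpha$ can lose accuracy when the distribution shifts. The known attribute-blind bound charges $\varepsilon/(\alpha+\varepsilon)$ for a shift of size $\varepsilon$, whether it is a covariate or a concept shift, so it is vacuous at exact fairness. We strengthen this bound. We then determine the worst-case excess risk of the Bayes-optimal fair classifier for *every* pair of nonatomic feature distributions, up to a factor that depends only on the criterion, once the tolerance and the minimum group mass are small. The criteria fall into three types with different rates. For statistical parity and equal opportunity, a covariate shift with density ratio at most $\Gamma$ costs at most $\Gamma-1$ at every tolerance, including zero, and this is sharp. Under a Gaussian mean shift, their dependence on the tolerance is $\sqrt{\log(1/\alpha)}$ instead of $1/\alpha$. For equalized odds, the factor $1/\alpha$ is necessary under every nontrivial covariate shift.

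## 1 Introduction

Group fairness criteria ask that certain output rates of a classifier agree across demographic groups, up to a tolerance $\alpha$. Standard examples are statistical parity (Calders et al., 2009), equal opportunity, and equalized odds (Hardt et al., 2016). These rates depend on the data distribution, which often changes between training and deployment (Ding et al., 2021). A shift therefore moves both the objective and the feasible set of the learning problem.

The manuscript *Group Fairness Under Distribution Shifts* (Anonymous, n.d.; hereafter GFDS) quantifies this effect. Let $\bar h_p,\bar h_q$ be optimal fair classifiers on a source $p$ and a target $q$. Suppose $\bar h_q$ exceeds the tolerance on $p$ by at most $\varepsilon$. For losses in $[0,1]$, Theorem 3.2 of GFDS has the form

$$R_q(\bar h_p)-R_q(\bar h_q)\le(\text{shift in the law of }(X,Y))+\frac{\varepsilon}{\alpha+\varepsilon}.\tag{1}$$

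GFDS bounds $\varepsilon$ by a covariate term plus a concept term. It removes the dependence on $\alpha$ only for certain attribute-aware problems. Its example showing that this dependence is needed, however, is a pure concept shift. This leaves open how covariate shift interacts with the tolerance, and whether the criterion matters.

**Our Contributions.** We answer both questions for all criteria covered by GFDS, with any number of classes and groups.

- In Section 3, we prove a bound that contains (1) as a special case. For statistical parity and equal opportunity, it allows $\varepsilon$ to be measured after the source has been reweighted, at a price that does not involve $\alpha$. It covers attribute-blind and Lipschitz-constrained classifiers.
- In Section 4, we give matching upper and lower bounds for Bayes-optimal fair classifiers, for each fixed pair of nonatomic feature distributions. Covariate shift enters only through the mass that a small set can gain or lose. The criterion determines how small that set is and whether losses count.

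## 2 Preliminaries

We use the setting of GFDS. A distribution $p$ governs features $X$ in a metric space $(\mathcal X,d)$, a label $Y\in\mathcal Y=\{0,\dots,K-1\}$, a group $A\in\{0,\dots,G-1\}$, and a conditioning variable $Z$ in a finite set $\mathcal Z$. Here $K,G\ge2$, and $|\mathcal Z|=1$ if there is no conditioning.

A randomized classifier is a measurable map $h$ from $\mathcal X$ to probability vectors on $\mathcal Y$. For a loss $\ell\ge0$, its risk is $R_p(h)=\mathbb E_p\sum_k\ell(Y,k)h_k(X)$. We write $\mathrm{Lip}(h)\le L$ if every $h_k$ is $L$-Lipschitz; $L=\infty$ imposes nothing. We do not assume that $X$ determines $A$.

### 2.1 Group Fairness Definitions

**Definition 2.1** (GFDS)**.** A criterion is a nonempty set $\mathcal C\subseteq\mathcal Y\times\mathcal Z$. Its violation is

$$V_p(h)=\max_{(k,z)\in\mathcal C}\ \max_{a,a'}\big|\mathbb E_p[h_k(X)\mid a,z]-\mathbb E_p[h_k(X)\mid a',z]\big|.$$

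If $(k,z)\in\mathcal C$, we say that class $k$ is *constrained on* $z$ and that the event $z$ is *active*. Let $m$ be the number of active events. Maxima over $z$ range over active events, and we assume $p(a,z),q(a,z)>0$ for them.

**Definition 2.2.** A criterion is of

- **Type I** if $m=1$;
- **Type II** if $m\ge2$, no class is constrained on two events, and some class is unconstrained;
- **Type III** otherwise.

Statistical parity (SP: $|\mathcal Z|=1$, all classes constrained) and equal opportunity (EOpp: $Z=Y$, $\mathcal C=\{(1,1)\}$) are of Type I. Equalized odds (EO: $Z=Y$, $\mathcal C=\mathcal Y^2$) is of Type III. Equalizing the true positive rates of $j$ classes gives Type I if $j=1$, Type II if $1<j<K$, and Type III if $j=K$.

Given $\alpha\in[0,1]$ and $L\in[0,\infty]$, let $\bar h_p$ be any minimizer of $R_p$ subject to $V_p(h)\le\alpha$ and $\mathrm{Lip}(h)\le L$. Define $\bar h_q$ likewise. We call these classifiers *Bayes-optimal* when $L=\infty$.

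### 2.2 Distribution Shifts

Write $P=p_X$ and $Q=q_X$, and fix the conditional laws given $X=x$ for every $x$. We measure *concept shift* by

$$\rho_{a,z}=\mathbb E_P|p(a,z\mid X)-q(a,z\mid X)|,\qquad \rho_Y=\mathbb E_P D_{\rm TV}(p_{Y|X},q_{Y|X}).$$

Both are at most the *total concept shift* $\mathbb E_P D_{\rm TV}(p_{A,Z,Y|X},q_{A,Z,Y|X})$. We measure *covariate shift* with test functions of small source mass.

**Definition 2.3** (Localized Shift)**.** For $t>0$, let

$$\Delta^{\pm}_{t,L}=\sup\Big\{\pm\!\int f\,\mathrm d(Q-P)\ :\ f:\mathcal X\to[0,1],\ \mathrm{Lip}(f)\le L,\ \int f\,\mathrm dP\le t\Big\},$$

and let $\Delta_{t,L}=\max\{\Delta^+_{t,L},\Delta^-_{t,L}\}$. We omit $L$ when it is infinite.

Thus $\Delta_t^+$ is the most mass that a (fractional) set of source mass at most $t$ can gain, and $\Delta^-_t$ is the most it can lose. At $t=1$, $\Delta_{1,L}$ is the Dudley metric $D_{1,L}(P,Q)$ used in GFDS, and $\Delta_1^\pm=D_{\rm TV}(P,Q)$. Rescaling the test function gives the following fact.

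**Fact 2.4.** *$\Delta^\pm_{t,L}$ is nondecreasing in $t$, and $\Delta^\pm_{t,L}/t$ is nonincreasing in $t$.*

## 3 Sharper Robustness Bounds for Fair Classifiers

### 3.1 Fairness Violation

We start by showing that a group is affected only by covariate shift at the scale of its own mass.

**Theorem 3.1.** *Suppose $\mathrm{Lip}(h)\le L$ and each map $x\mapsto q(a,z\mid x)$ is $L'$-Lipschitz. For every criterion,*

$$|V_q(h)-V_p(h)|\le2\max_{a,z}\frac{\Delta_{p(a,z),\,L+L'}+2\rho_{a,z}}{p(a,z)}.$$

The corresponding decomposition in GFDS is $4\max_{a,z}(\Delta_{1,(L+1)L'}+\rho_{a,z})/p(a,z)$. Ours is no larger when $L'\ge1$, since then $L+L'\le(L+1)L'$. Localization can save a further factor of $p(a,z)$.

### 3.2 Excess Risk

The proof of (1) makes $\bar h_q$ fair on $p$ by mixing it with a constant classifier, with the same weight at every input. We let that weight depend on the input.

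**Definition 3.2** (Gating)**.** A *gate* is a measurable $\theta:\mathcal X\to[0,1]$. It is *admissible* if $L=\infty$ or $m\,\mathrm{Lip}(\theta)\le L(1-\sup\theta)$. Put

$$\lambda_\theta=1+(m-1)(1-\inf\theta).$$

Consider a criterion of Type I or II and a classifier $h$. Let $\mu_k=\mathbb E_q[h_k(X)\mid Z=z]$ if $k$ is constrained on $z$, and $\mu_k=0$ if $k$ is unconstrained. The *gated classifier* $T_\theta h$ is

$$\big(\theta(x)h(x)+(1-\theta(x))\mu\big)/\lambda_\theta,$$

with any remaining probability assigned to one fixed unconstrained class. For Type III, only $\theta\equiv1$ is admissible. In all types, $T_1h=h$.

**Theorem 3.3.** *Suppose each map $x\mapsto q(y\mid x)$ is $L''$-Lipschitz. Let $\theta$ be admissible, and let $\varepsilon\ge0$ satisfy $V_p(T_\theta\bar h_q)\le\alpha+\varepsilon$. Then*

$$R_q(\bar h_p)-R_q(\bar h_q)\le\|\ell\|_\infty\Big(2D_{1,\lfloor K/2\rfloor(L+L'')}(P,Q)+2\rho_Y+1-\frac{\mathbb E_P\theta}{\lambda_\theta}\cdot\frac{\alpha}{\alpha+\varepsilon}\Big),$$

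*where $\alpha/(\alpha+\varepsilon)=1$ if $\varepsilon=0$. Writing $p^\theta\propto\theta(x)\,p$ for the reweighted source, one may take*

$$\varepsilon=2\max_{a,z}D_{1,L}\big(p^\theta_{X|a,z},\,q_{X|a,z}\big),\tag{2}$$

*where pairs with $\mathbb E_p[\theta\mid a,z]=0$ contribute zero.*

Taking $\theta\equiv1$ recovers Theorem 3.2 of GFDS, with $\lfloor K/2\rfloor$ in place of $K$. For other gates, only the shift that *remains after reweighting* is compared with $\alpha$. Under a bounded covariate shift, none need remain.

**Corollary 3.4.** *Let the criterion be of Type I and the total concept shift be zero. Suppose $L>0$ and $w=\mathrm dQ/\mathrm dP$ satisfies $w\le\Gamma$. Then, for every $\alpha\in[0,1]$,*

$$R_q(\bar h_p)-R_q(\bar h_q)\le\|\ell\|_\infty\big(\Gamma-1+\mathrm{Lip}(w)/L\big),$$

*where the last term is zero if $L=\infty$.*

This bound involves neither $\alpha$, $K$, $G$, nor the group masses, and it does not require attribute awareness. The next example attains it.

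**Example 1.** Let $1<\Gamma<2$ and $u=1-1/\Gamma$. Take three inputs with $P$-masses $u,\frac12-u,\frac12$, on which $(A,Y)$ equals $(0,1),(0,0),(1,0)$. Let $Q$ be $P$ conditioned on the last two inputs. For exact SP and the 0-1 loss, some Bayes-optimal $\bar h_p$ has excess risk $\Gamma-1$.

The term $\mathrm{Lip}(w)/L$ cannot be dropped. In fact, a Lipschitz constraint can increase the excess risk.

**Example 2.** Let $\gamma,\zeta\in(0,1)$, and let $P$ be uniform on the inputs $(b,v)\in\{\pm1\}^2$. Two distinct inputs are at distance $1$ if their $b$ differs, and at distance $\zeta$ otherwise. Let $w=1+\gamma bv$. Under both distributions, let $Y=(1+b)/2$ and $\mathbb P(A=1\mid b,v)=\frac12+\frac14(v-\gamma b)$. Consider exact SP and the 0-1 loss. For $L=\infty$, the excess risk is at most $\gamma$, while (1) is vacuous for every valid $\varepsilon$. For $L=1$, the excess risk is at least $\frac12-\zeta/\gamma$.

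## 4 Tight Rates for Every Covariate Shift

We now fix the feature distributions and take the worst case over the rest of the problem. For a criterion and parameters $\alpha,\pi\in(0,1]$ and $\rho\ge0$, let $\mathcal E(P,Q)$ be the supremum of $R_q(\bar h_p)-R_q(\bar h_q)$ over

- all $p,q$ with feature distributions $P,Q$, total concept shift at most $\rho$, and $p(a,z)\ge\pi$ for all $a$ and active $z$;
- all losses with values in $[0,1]$, and all Bayes-optimal fair classifiers $\bar h_p,\bar h_q$.

If the criterion specifies $Z=Y$, both distributions must respect this. The decomposed bound of GFDS gives $\mathcal E=O(\min\{1,(\Delta_1+\rho)/(\alpha\pi)\})$ for every criterion. Our main result identifies the correct replacement for $\Delta_1$.

**Theorem 4.1** (Trichotomy)**.** *Define*

$$\Delta^\star=\begin{cases}\Delta^+_{\alpha\pi}&\text{for Type I},\\ \Delta_{\alpha\pi}&\text{for Type II},\\ \Delta_{\pi}&\text{for Type III},\end{cases}\qquad\qquad \Psi=\min\Big\{1,\ \frac{\Delta^\star+\rho}{\alpha\pi}\Big\}.$$

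1. *For all $P,Q$, we have $\mathcal E(P,Q)\le6\Psi$ in Types I and III, and $\mathcal E(P,Q)\le(2m+4)\Psi$ in Type II.*
2. *For all nonatomic $P,Q$, if $\alpha\le1/(16K)$ and $\pi\le1/(16G|\mathcal Z|)$, then $\mathcal E(P,Q)\ge\Psi/(10^4K|\mathcal Z|)$.*

The lower bound uses attribute-blind problems. For binary SP, EOpp, and EO, it uses the 0-1 loss. If $Q\ge P/2$, it applies to every classifier that is $\alpha$-fair on $p$, so tie-breaking among optimal classifiers plays no role in that case.

**Example 3.** Assume the conditions of Part 2, with $\rho=0$ and $0<\delta\le\frac12$. The table gives the order of $\mathcal E$, with every entry capped at $1$.

| Covariate shift | Decomposed bound of GFDS | Type I (SP, EOpp) | Type II | Type III (EO) |
|---|---|---|---|---|
| $w=1\pm\delta$ on two sets of mass $\frac12$ | $\frac{\delta}{\alpha\pi}$ | $\delta$ | $\delta$ | $\frac\delta\alpha$ |
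| A set of mass $\delta$ is removed | $\frac{\delta}{\alpha\pi}$ | $\delta$ | $\frac{\delta}{\alpha\pi}$ | $\frac{\delta}{\alpha\pi}$ |
| $\mathcal N(0,1)\to\mathcal N(\delta,1)$ | $\frac{\delta}{\alpha\pi}$ | $\delta\sqrt{\log\frac1{\alpha\pi}}$ | $\delta\sqrt{\log\frac1{\alpha\pi}}$ | $\frac\delta\alpha\sqrt{\log\frac1\pi}$ |

Gating explains why the three types differ. A gate falls back on the average rates $\mu_k$.

- In Type I, these rates extend to a probability vector.
- In Type II, they may sum to more than one. This forces the rescaling by $\lambda_\theta$, which makes lost mass costly.
- In Type III, either a class has several average rates, or no free class can absorb the mismatch.

Our lower bound concerns $L=\infty$. We do not determine the rate for each pair $(P,Q)$ when $L$ is finite.

## References

S. Agarwal, A. Deshpande, R. Rajaraman, and R. Sundaram. Optimal Fair Learning Robust to Adversarial Distribution Shift. In *ICML*, 2025.

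Anonymous. Group Fairness Under Distribution Shifts: Analysis and Robust Post-Processing. Manuscript under double-blind review, n.d.

A. Asiaee and K. Aryan. Fairness Under Group-Conditional Prior Probability Shift: Invariance, Drift, and Target-Aware Post-Processing, 2026. *arXiv:2602.05144*.

A. Blum, P. Okoroafor, A. Saha, and K. Stangl. On the Vulnerability of Fairness Constrained Learning to Malicious Noise. In *AISTATS*, 2024.

T. Calders, F. Kamiran, and M. Pechenizkiy. Building Classifiers with Independency Constraints. In *ICDM Workshops*, 2009.

Y. Chen, R. Raab, J. Wang, and Y. Liu. Fairness Transferability Subject to Bounded Distribution Shift. In *NeurIPS*, 2022.

A. Coston, K. N. Ramamurthy, D. Wei, K. R. Varshney, S. Speakman, Z. Mustahsan, and S. Chakraborty. Fair Transfer Learning with Missing Protected Attributes. In *AIES*, 2019.

F. Ding, M. Hardt, J. Miller, and L. Schmidt. Retiring Adult: New Datasets for Fair Machine Learning. In *NeurIPS*, 2021.

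A. Dvoretzky, A. Wald, and J. Wolfowitz. Relations Among Certain Ranges of Vector Measures. *Pacific Journal of Mathematics*, 1(1), 1951.

M. Hardt, E. Price, and N. Srebro. Equality of Opportunity in Supervised Learning. In *NeurIPS*, 2016.

X. Hou and L. Zhang. Finite-Sample and Distribution-Free Fair Classification: Optimal Trade-off Between Excess Risk and Fairness, and the Cost of Group-Blindness, 2024. *arXiv:2410.16477*.

G. Pleiss, M. Raghavan, F. Wu, J. Kleinberg, and K. Q. Weinberger. On Fairness and Calibration. In *NeurIPS*, 2017.

A. Rezaei, A. Liu, O. Memarrast, and B. D. Ziebart. Robust Fairness Under Covariate Shift. In *AAAI*, 2021.

R. T. Rockafellar and S. Uryasev. Optimization of Conditional Value-at-Risk. *Journal of Risk*, 2(3), 2000.

Z. Wang and Y. Mao. On $f$-Divergence Principled Domain Adaptation: An Improved Framework. In *NeurIPS*, 2024.

Y. Wu, E. Winston, D. Kaushik, and Z. C. Lipton. Domain Adaptation with Asymmetrically-Relaxed Distribution Alignment. In *ICML*, 2019.

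B. Zadrozny. Learning and Evaluating Classifiers Under Sample Selection Bias. In *ICML*, 2004.

Y. Zhang, M. Long, J. Wang, and M. I. Jordan. On Localized Discrepancy for Domain Adaptation, 2020. *arXiv:2008.06242*.

## A Related Work

**Fairness Under Distribution Shifts.** GFDS is the closest work. We take from it the setting, the three-term decomposition of the excess risk, and the final mixing step in the proof of Theorem 3.3. Our Type III upper bound is its argument combined with the localized estimate of Theorem 3.1. The gated bound, the classification of criteria, and the lower bounds for each pair of feature distributions are, to our knowledge, new.

Agarwal et al. (2025) prove that the accuracy of optimal randomized fair classifiers is robust in the attribute-aware setting. Hou & Zhang (2024) show that the attribute-blind Lagrange multiplier can be of order $1/\alpha$, and derive finite-sample minimax bounds. Chen et al. (2022) bound the violation of a fixed classifier under covariate shift through the variance of the importance weights. Coston et al. (2019) and Rezaei et al. (2021) give training methods for covariate shift. Asiaee & Aryan (2026) show that group-conditional prior shift preserves EO but not SP. Theorem 4.1 ranks these two criteria in the opposite order for excess risk under covariate shift.

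**Reweighting and Localization.** Gating combines two known devices. The first is rejection sampling to correct selection bias (Zadrozny, 2004). The second is mixing with an uninformative predictor to restore fairness (Hardt et al., 2016; Pleiss et al., 2017; Blum et al., 2024).

Localized discrepancies (Zhang et al., 2020; Wang & Mao, 2024) and one-sided bounds on the density ratio (Wu et al., 2019) appear in unconstrained domain adaptation. When $w$ exists, $\Delta_t^+/t$ is the conditional value at risk of $(w-1)_+$ at tail mass $t\le1$ (Rockafellar & Uryasev, 2000).

## B Proofs for Section 3.1

The following lemma is used both with and without a gate.

**Lemma B.1.** *Fix $(a,z)$. Let $H:\mathcal X\to[0,1]$ be $L$-Lipschitz, let $\eta=q(a,z\mid\cdot)$ be $L'$-Lipschitz, and put $\nu=\mathbb E_q[H\mid a,z]$. For every gate $\theta$ and every $c\ge0$,*

$$p(a,z)\,\big|\mathbb E_p[\theta\,(H-\nu)\mid a,z]\big|\le\rho_{a,z}+\sup_{0\le f\le\eta,\ \mathrm{Lip}(f)\le L+L'}\Big|\int f\,\mathrm d(\theta P-cQ)\Big|.$$

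*Proof.* Since $\int(H-\nu)\eta\,\mathrm dQ=0$,

$$p(a,z)\,\mathbb E_p[\theta(H-\nu)\mid a,z]=\int\theta(H-\nu)\big(p(a,z\mid\cdot)-\eta\big)\,\mathrm dP+\int(H-\nu)\eta\,\mathrm d(\theta P-cQ).$$

The first integral has absolute value at most $\rho_{a,z}$. For the second, write

$$(H-\nu)\eta=(1-\nu)H\eta-\nu(1-H)\eta.$$

Both $H\eta$ and $(1-H)\eta$ lie between $0$ and $\eta$ and are $(L+L')$-Lipschitz. The absolute values of their coefficients sum to one. □

*Proof of Theorem 3.1.* Apply Lemma B.1 with $H=h_k$, $\theta\equiv1$, and $c=1$. Put $\tau=p(a,z)$, $u=\Delta_{\tau,L+L'}/\tau$, and $v=\rho_{a,z}/\tau$.

Every $f$ in the supremum has $\int f\,\mathrm dP\le\int\eta\,\mathrm dP\le\tau(1+v)$. By Fact 2.4, the supremum is at most $\tau(1+v)u$. Hence

$$\big|\mathbb E_p[h_k\mid a,z]-\mathbb E_q[h_k\mid a,z]\big|\le\min\{1,\ v+(1+v)u\}\le u+2v.$$

The last step follows by treating $u\le1$ and $u>1$ separately. Each difference in Definition 2.1 involves two such rates, which gives the claim. □

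## C Proofs for Section 3.2

We normalize $\|\ell\|_\infty=1$. Then $R_p(h)=\int r_p^\top h\,\mathrm dP$, where $r_p(x)_k=\mathbb E_p[\ell(Y,k)\mid x]\in[0,1]$.

**Lemma C.1.** *Let $\theta$ be admissible and $\mathrm{Lip}(h)\le L$. Then $T_\theta h$ is a classifier with $\mathrm{Lip}(T_\theta h)\le L$, and $T_\theta h\ge\theta h/\lambda_\theta$ coordinatewise. Moreover,*

$$V_p(T_\theta h)\le V_q(h)+2\max_{a,\,(k,z)\in\mathcal C}|\xi_{a,k,z}|,\qquad \xi_{a,k,z}=\mathbb E_p\big[\theta\,(h_k-\mathbb E_q[h_k\mid a,z])\ \big|\ a,z\big].$$

*Proof.* For Type III we have $\theta\equiv1$, and the claim is the triangle inequality. Assume Type I or II. Write $\lambda=\lambda_\theta$, $M=\sum_k\mu_k$, and $g=\theta h+(1-\theta)\mu\ge\theta h$.

*Validity.* The classes constrained on any one event contribute at most $1$ to $M$, so $M\le m$. Thus $\sum_kg_k=\theta+(1-\theta)M\le\lambda$, and the remaining probability is nonnegative. If no class is unconstrained, the criterion is of Type I. Then $M=\lambda=1$ and no probability remains.

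*Smoothness.* Each $g_k=\mu_k+\theta(h_k-\mu_k)$ has Lipschitz constant at most $L\sup\theta+\mathrm{Lip}(\theta)$. The class $k_0$ that receives the remainder satisfies

$$\lambda(T_\theta h)_{k_0}=\lambda-M+\theta\,(h_{k_0}+M-1),\qquad |h_{k_0}+M-1|\le m.$$

This function has Lipschitz constant at most $L\sup\theta+m\,\mathrm{Lip}(\theta)$. Both constants are at most $L$ by admissibility, and $\lambda\ge1$.

*Violation.* Fix $(k,z)\in\mathcal C$. Put $\nu_a=\mathbb E_q[h_k\mid a,z]$ and $c_a=\mathbb E_p[\theta\mid a,z]\in[0,1]$. Then

$$\lambda\,\mathbb E_p[(T_\theta h)_k\mid a,z]=(1-c_a)\mu_k+c_a\nu_a+\xi_{a,k,z}.$$

Now $\mu_k=\sum_{a'}q(a'\mid z)\nu_{a'}$. Therefore $(1-c_a)\mu_k+c_a\nu_a$ lies in $[\min_{a'}\nu_{a'},\max_{a'}\nu_{a'}]$ for every $a$. This interval has length at most $V_q(h)$. Comparing two groups and using $\lambda\ge1$ completes the proof. □

*Proof of Theorem 3.3.* We first compare the two risks of a classifier $h$ with $\mathrm{Lip}(h)\le L$.

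Probability vectors $u,v$ on $\mathcal Y$ satisfy $D_{\rm TV}(u,v)\le\lfloor K/2\rfloor\|u-v\|_\infty$. Indeed, the positive and negative parts of $u-v$ have equal sums, and one of them has at most $\lfloor K/2\rfloor$ nonzero entries. Consequently,

$$F(x)=\sum_{y,k}\ell(y,k)\,q(y\mid x)\,h_k(x)\in[0,1]$$

is $\lfloor K/2\rfloor(L+L'')$-Lipschitz. Since $R_q(h)=\int F\,\mathrm dQ$ and $|R_p(h)-\int F\,\mathrm dP|\le\rho_Y$,

$$|R_q(h)-R_p(h)|\le D_{1,\lfloor K/2\rfloor(L+L'')}(P,Q)+\rho_Y.\tag{3}$$

Next, put $\beta=\alpha/(\alpha+\varepsilon)$ and $h'=\beta\,T_\theta\bar h_q+(1-\beta)(1,0,\dots,0)$. Then $V_p(h')=\beta V_p(T_\theta\bar h_q)\le\alpha$, and $\mathrm{Lip}(h')\le L$ by Lemma C.1.

Let $\psi=\beta\theta/\lambda_\theta$. The vector $h'-\psi\bar h_q$ is nonnegative and sums to $1-\psi$. By optimality of $\bar h_p$,

$$R_p(\bar h_p)\le R_p(h')\le\int\psi\,r_p^\top\bar h_q\,\mathrm dP+1-\mathbb E_P\psi\le R_p(\bar h_q)+1-\mathbb E_P\psi.\tag{4}$$

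Combining (4) with (3), applied to both $\bar h_p$ and $\bar h_q$, gives the bound.

Finally, $\xi_{a,k,z}=\mathbb E_p[\theta\mid a,z]\,(\mathbb E_{p^\theta}[h_k\mid a,z]-\mathbb E_q[h_k\mid a,z])$. Its absolute value is at most $D_{1,L}(p^\theta_{X|a,z},q_{X|a,z})$, so Lemma C.1 justifies (2). □

*Proof of Corollary 3.4.* Let $c=(\Gamma+\mathrm{Lip}(w)/L)^{-1}$ and $\theta=cw$. This gate is admissible, $\lambda_\theta=1$, and $p^\theta=q$. Hence (2) gives $\varepsilon=0$.

We have $\theta P=cQ$ and $r_p=r_q$ almost everywhere. Using $\theta\le1$ and then the first two inequalities of (4),

$$cR_q(\bar h_p)\le R_p(\bar h_p)\le cR_q(\bar h_q)+1-c.$$

Divide by $c$. □

*Proof of Example 1.* Let $H_1,H_2,H_3$ be the probabilities of predicting $1$ on the three inputs. Exact SP on $p$ reads $uH_1+(\frac12-u)H_2=\frac12H_3$. Under this constraint,

$$R_p=u(1-H_1)+(\tfrac12-u)H_2+\tfrac12H_3=u+(1-2u)H_2.$$

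So $(1,0,2u)$ is optimal on $p$. Its risk on $q$ is $\Gamma u=\Gamma-1$. Always predicting $0$ is fair and has zero risk on $q$. □

*Proof of Example 2.* Under $Q$, both $b$ and $v$ have mean zero, and $\mathbb E_Q[b(v-\gamma b)]=0$. Thus $H^*=(1+b)/2$ is exactly fair on $q$. It is $1$-Lipschitz and is the only classifier with zero risk.

On $p$, a classifier $H=h_1$ is exactly fair if and only if $\mathbb E_P[Hv]=\gamma\mathbb E_P[Hb]$. This fails for $H^*$, so $\varepsilon>0$ in (1) and the last term there equals $1$. For $L=\infty$, Corollary 3.4 bounds the excess risk by $\gamma$.

For $L=1$, we have $|\mathbb E_P[Hv]|\le\zeta/2$. Every $H$ that is feasible on $p$ therefore satisfies

$$R_q(H)=\tfrac12-\mathbb E_P[Hb]-\gamma\mathbb E_P[Hv]\ge\tfrac12-\zeta/\gamma.\qquad\square$$

## D Proofs for Section 4

Throughout this appendix, $L=\infty$ and $t=\alpha\pi$.

### D.1 Upper Bound

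**Lemma D.1.** *If $\Delta^+_t\le\gamma t$, the measure $(Q-(1+\gamma)P)_+$ has mass at most $\gamma t$. If $\Delta^-_t\le\gamma t$, the same holds for $((1-\gamma)P-Q)_+$.*

*Proof.* For any measurable $S$, Fact 2.4 gives $Q(S)-P(S)\le\gamma\max\{t,P(S)\}\le\gamma t+\gamma P(S)$. The second claim follows in the same way from $P(S)-Q(S)$. □

*Proof of Theorem 4.1, Part 1.* The bound $\mathcal E\le1$ is trivial, so we may assume $\gamma:=\Delta^\star/t<1$. By Fact 2.4, $D_{\rm TV}(P,Q)\le\gamma$ in all three types. The first two terms in Theorem 3.3 therefore sum to at most $2\gamma+2\rho$.

*Type III.* Take $\theta\equiv1$. Theorem 3.1 and Fact 2.4 allow $\varepsilon=(2\Delta_\pi+4\rho)/\pi$. The excess risk is at most $2\gamma+2\rho+\varepsilon/\alpha\le4\gamma+6\rho/t$.

*Types I and II.* Let $w$ be the density of the part of $Q$ that is absolutely continuous with respect to $P$, and let $c=1/(1+\gamma)$.

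- For Type I, take $\theta=c\min\{w,1+\gamma\}$. Then $cQ-\theta P=c(Q-(1+\gamma)P)_+$. Lemma D.1 gives $\mathbb E_P\theta\ge c(1-\gamma t)\ge1-2\gamma$. Also, $\lambda_\theta=1$.
- For Type II, take $\theta=c\max\{1-\gamma,\min\{w,1+\gamma\}\}$. Then $cQ-\theta P=c(Q-(1+\gamma)P)_+-c((1-\gamma)P-Q)_+$. Here $\theta\ge1-2\gamma$, so $\lambda_\theta\le1+2(m-1)\gamma$.

In both cases, Lemma D.1 gives $|\int f\,\mathrm d(\theta P-cQ)|\le\gamma t$ whenever $0\le f\le1$. By Lemmas B.1 and C.1, we may take $\varepsilon=2(\rho+\gamma t)/\pi$. Hence

$$1-\frac{\mathbb E_P\theta}{\lambda_\theta}\cdot\frac\alpha{\alpha+\varepsilon}\le(1-\mathbb E_P\theta)+(\lambda_\theta-1)+\frac\varepsilon\alpha\le(2m+2)\gamma+\frac{2\rho}t.$$

The excess risk is thus at most $(2m+4)\gamma+4\rho/t$. □

### D.2 Lower Bound

We use the following form of Lyapunov's convexity theorem.

**Fact D.2** (Dvoretzky et al., 1951)**.** *Let $\nu_1,\dots,\nu_r$ be finite nonatomic measures on a measurable space, and let $f$ be measurable with values in $[0,1]$. There is a measurable set $S$ with $\nu_i(S)=\int f\,\mathrm d\nu_i$ for every $i$.*

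*Proof of Theorem 4.1, Part 2.* We give four constructions, one for each shift size $\omega$ below.

| Case | Criteria | $\omega$ |
|---|---|---|
| 1 | all | $\rho$ |
| 2 | all | $\Delta_t^+$ |
| 3 | Type II | $\Delta_t^-$ |
| 4 | Type III | $\Delta_\pi$ |

In each case we prove

$$\mathcal E(P,Q)\ge\frac{\min\{1,\omega/t\}}{3072\,K|\mathcal Z|}.\tag{5}$$

For every type, some applicable case has $\omega\ge(\Delta^\star+\rho)/2$, so (5) implies the theorem. We may assume $\omega>0$, since the zero loss shows $\mathcal E\ge0$. Put

$$\delta=\min\{\omega,t\}/4,\qquad\kappa=2|\mathcal Z|\pi.$$

Then $\kappa\le1/16$ and $t\le\alpha\kappa/2$.

**Partitioning the inputs.** In Case 1, let $S=\emptyset$. In Cases 2–4, write $\omega=\Delta^j_\tau$, with a sign $j\in\{\pm1\}$ and $\tau\in\{t,\pi\}$. By rescaling a near-optimal test function, choose $f:\mathcal X\to[0,1]$ with $\int f\,\mathrm dP\le\tau$ and $\int f\,\mathrm d(Q-P)=2j\delta$. Fact D.2, applied to $(f+\tau)/2$, gives a set $S$ with

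$$u:=P(S)\in[\tau/2,\tau],\qquad Q(S)=u+j\delta\ge\tau/2.$$

Apply Fact D.2 again, to the constant $\frac12$ and the restrictions of $P,Q$ to $S,S^c$. This gives a map $b:\mathcal X\to\{\pm1\}$ that bisects $S$ and $S^c$ under both measures.

Call the nonempty level sets of $(\mathbb 1_S,b)$ *cells*. Since $Q(S)\ge P(S)/2$ and $Q(S^c)\ge\frac12$, each cell has $Q$-mass at least half its $P$-mass.

**The distributions.** Each case specifies an active event $z_+$, disjoint nonempty sets of classes $J_+,J_-$, and functions $\phi_+,\phi_-$ that are constant on cells. They will satisfy $\mathbb E_P\phi_s=0$ and $|\mathbb E_Q\phi_s|\le\delta/4$ for $s\in\{\pm1\}$. Given $X=x$, generate the other variables as follows.

1. Draw a sign $B$, equal to $s$ with probability $n_s(x)=\frac12+\frac14s\,b(x)$.
2. Given $B=s$, set $A=0$ with probability $\kappa+\phi_s(x)/n_s(x)$. Otherwise draw $A$ uniformly from the other groups.
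3. If $B=1$ or $|\mathcal Z|=1$, set $Z=z_+$. Otherwise draw $Z$ uniformly from $\mathcal Z\setminus\{z_+\}$.
4. Set $Y=Z$ if the criterion requires it, and $Y=\min J_B$ otherwise.

The same $\phi_s$ is used for $p$ and $q$, except in Case 1. So Cases 2–4 have no concept shift. We check at the end that the probabilities are valid.

In both options of step 4, $B$ is a function $B(Y)$ of the label. Extend this function arbitrarily to unused labels, and take $\ell(y,k)=\mathbb 1[k\notin J_{B(y)}]$. For binary SP, EOpp, and EO, this is the 0-1 loss when we choose $J_+=\{1\}$ and, if $Z=Y$, $z_+=1$.

**Reducing to a source error.** Let $h^*(x)$ be uniform on $J_{b(x)}$. For a classifier $h$, write

$$H_s=\sum_{k\in J_s}h_k,\qquad H_s^*=\frac{1+sb}2,\qquad \mathrm{err}(h)=\mathbb E_P\big[1-H_{b(X)}(X)\big].$$

Since $H_++H_-\le1$, we have

$$\mathrm{err}(h)\ge\mathbb E_P|H_s-H^*_s|\quad\text{for both }s,\qquad\mathrm{err}(h)\ge\tfrac12-\mathbb E_P[H_+b].\tag{6}$$

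At each input, the conditional risk of $h$ exceeds that of $h^*$ by $\frac34(1-H_b)-\frac14H_{-b}\ge\frac12(1-H_b)$. In each case we will show that

$$V_q(h^*)\le\alpha,\qquad\text{and}\qquad V_p(h)\le\alpha\ \Longrightarrow\ \mathrm{err}(h)\ge\frac{\delta}{96K\alpha\kappa}.\tag{7}$$

To see that (7) suffices, take $\bar h_q=h^*$. Averaging a classifier over each cell under $P$ preserves $R_p$ and $V_p$. By compactness, some Bayes-optimal $\bar h_p$ is therefore constant on cells. Comparing cell masses gives

$$R_q(\bar h_p)-R_q(h^*)\ge\tfrac12\mathbb E_Q[1-H_b]\ge\tfrac14\mathrm{err}(\bar h_p),$$

where $H$ is formed from $\bar h_p$. This is (5), because $\alpha\kappa=2|\mathcal Z|t$. If $Q\ge P/2$, the same two inequalities hold for every classifier.

**Computing violations.** On each event, all groups other than $0$ have the same law of $X$. Let $\mathrm{gap}_s(H)$ be the mean of $H(X)$ in group $0$ minus its mean in any other group. The means are taken on the event $z_+$ if $s=1$, and on any other event if $s=-1$.

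This gap is the covariance of $H(X)$ and $\mathbb 1[A=0]$ on the event, divided by the variance of $\mathbb 1[A=0]$ there. Let $\mathbb E$ denote $\mathbb E_P$ or $\mathbb E_Q$, so that $\mathbb En_s=\frac12$. If $|\mathcal Z|\ge2$, then

$$\mathrm{gap}_s(H)=\frac{\mathbb E[H\phi_s]-2\,\mathbb E[\phi_s]\,\mathbb E[Hn_s]}{v(1-2v)},\qquad v=\frac\kappa2+\mathbb E\phi_s.$$

If $|\mathcal Z|=1$, only Cases 1 and 2 occur. They have $\phi_-=0$, and

$$\mathrm{gap}_+(H)=\frac{\mathbb E[H\phi_+]-\mathbb E[\phi_+]\,\mathbb E[H]}{v(1-v)},\qquad v=\kappa+\mathbb E\phi_+.$$

In either formula $v\in(0,\frac18)$, and on this interval the denominator is increasing and $1$-Lipschitz in $v$. Let $\sigma\in[\kappa/4,\kappa]$ be its value when $\mathbb E\phi_s=0$, and let $\chi=\mathbb 1[|\mathcal Z|\ge2]$. Substitution gives

$$\text{on }p:\quad\mathrm{gap}_s(H)=\frac{\mathbb E_P[H\phi_s]}{\sigma},\tag{8}$$

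$$\text{on }q:\quad\mathrm{gap}_s(H_s^*)=-\mathrm{gap}_s(H^*_{-s})=\frac{N_s}{\sigma_s},\qquad N_s=\frac s2\,\mathbb E_Q[b\phi_s]-\frac\chi4\,\mathbb E_Q\phi_s.\tag{9}$$

Here $\sigma_s\ge\sigma-|\mathbb E_Q\phi_s|$, and $\sigma_s\ge\sigma$ whenever $\mathbb E_Q\phi_s\ge0$.

**Case 1 (concept shift).** Choose $(k,z_+)\in\mathcal C$. Let $J_+=\{k\}$, let $J_-$ be any other singleton, and set $\phi_-=0$. Take $\phi_+=2\alpha\sigma b$ on $q$, and $\phi_+=(2\alpha\sigma+\delta)b$ on $p$. The total concept shift is $\delta\le\rho$.

By (9), $N_+=\alpha\sigma$ and $N_-=0$, so $V_q(h^*)\le\alpha$. If $V_p(h)\le\alpha$, then (8) gives $(2\alpha\sigma+\delta)\mathbb E_P[H_+b]\le\alpha\sigma$. By (6),

$$\mathrm{err}(h)\ge\frac{\delta}{2(2\alpha\sigma+\delta)}\ge\frac\delta{6\alpha\kappa}.$$

**Case 2 (gained mass).** Here $u\le t$ and $Q(S)=u+\delta$. Choose $z_+$, $J_\pm$, and $\phi_-=0$ as in Case 1, and set

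$$\phi_+=\tfrac12\mathbb 1_{S\cap\{b=1\}}-\tfrac u4-eb,\qquad e=2\alpha\sigma+\tfrac u4+\tfrac\delta8.$$

Then $\mathbb E_Q\phi_+=\delta/4$ and $\mathbb E_Q[b\phi_+]=(u+\delta)/4-e$. Thus $N_+=-\alpha\sigma+(1-\chi)\delta/16\in[-\alpha\sigma,0]$ and $\sigma_+\ge\sigma$. So $V_q(h^*)\le\alpha$.

On the source, $\mathbb E_P[H_+^*\phi_+]=u/8-e/2=-\alpha\sigma-\delta/16$. If $V_p(h)\le\alpha$, then (8) forces

$$\mathbb E_P[(H_+-H_+^*)\phi_+]\ge\delta/16.$$

The indicator term of $\phi_+$ contributes at most zero, because $H^*_+=1$ on its support. By (6), $(u/4+e)\,\mathrm{err}(h)\ge\delta/16$. Since $u/4+e\le3\alpha\kappa$, we get $\mathrm{err}(h)\ge\delta/(48\alpha\kappa)$.

**Case 3 (lost mass, Type II).** Here $u\le t$ and $Q(S)=u-\delta$. Choose $(k_+,z_+),(k_-,z_-)\in\mathcal C$ with $z_+\ne z_-$. Then $k_+\ne k_-$. Let $J_s=\{k_s\}$ and

$$\phi_s=\tfrac18(\mathbb 1_S-u)-s\,eb,\qquad e=2\alpha(\sigma-\tfrac\delta8)+\tfrac\delta{16}.$$

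Then $\mathbb E_Q\phi_s=-\delta/8$ and $N_s=-e/2+\delta/32=-\alpha(\sigma-\delta/8)$. So $V_q(h^*)\le\alpha$.

On the source, $\mathbb E_P[H^*_s\phi_s]=-e/2\le-\alpha\sigma-\delta/64$, since $\alpha\le\frac18$. If $V_p(h)\le\alpha$, adding its two constraints gives

$$\sum_s\mathbb E_P[(H_s-H_s^*)\phi_s]\ge\delta/32.$$

The indicator terms together contribute at most zero, because $H_++H_-\le1=H_+^*+H_-^*$. By (6), $2(u/8+e)\,\mathrm{err}(h)\ge\delta/32$. Since $u/8+e\le3\alpha\kappa$, we get $\mathrm{err}(h)\ge\delta/(192\alpha\kappa)$.

**Case 4 (Type III).** Here $u\le\pi$ and $Q(S)=u+j\delta$. There are two possibilities.

- (a) Some class $k$ is constrained on two events. Let $z_+$ be one of them, $J_+=\{k\}$, and $J_-$ any other singleton.
- (b) Every class is constrained on exactly one event. Let $z_+$ be any active event, $J_+$ the classes constrained on it, and $J_-=\mathcal Y\setminus J_+$. Both sets are nonempty because $m\ge2$.

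Put $\alpha_s=|J_s|\alpha$ and $\bar\alpha=\alpha_++\alpha_-\le K\alpha\le\frac1{16}$. Set

$$\phi_s=\tfrac18(\mathbb 1_S-u)+sj\,e_sb,\qquad e_s=2\alpha_s(\sigma-\tfrac\delta8)+\tfrac\delta{16}.$$

Then $\mathbb E_Q\phi_s=j\delta/8$ and $N_s=j\alpha_s(\sigma-\delta/8)$. Thus $|\mathrm{gap}_s(H^*_\pm)|\le\alpha_s$ on $q$. In (a), $\alpha_s=\alpha$. In (b), a class $k\in J_s$ has $h^*_k=H_s^*/|J_s|$ and is constrained only through $\mathrm{gap}_s$. Either way, $V_q(h^*)\le\alpha$.

Suppose $V_p(h)\le\alpha$. Then $|\mathrm{gap}_s(H_+)|\le\alpha_s$ on $p$ for both signs. This is immediate in (a). In (b), sum the constraints over $J_s$ and use $H_+=1-H_-$.

Since $\phi_+-\phi_-=j(e_++e_-)b$, equation (8) gives

$$(e_++e_-)\,|\mathbb E_P[H_+b]|\le\bar\alpha\sigma.$$

Also, $e_++e_-=2\bar\alpha\sigma+\delta/8-\bar\alpha\delta/4\ge2\bar\alpha\sigma+\delta/16$. By (6),

$$\mathrm{err}(h)\ge\frac\delta{2(32\bar\alpha\sigma+\delta)}\ge\frac\delta{66K\alpha\kappa}.$$

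As $K\ge2$, statement (7) holds in all four cases.

**Validity.** Each $\phi_s$ is an indicator term, possibly zero, plus a remainder. The indicator term lies in $[0,\frac23n_s]$. The remainder has absolute value at most $\kappa/16+3K\alpha\kappa\le\kappa/4\le\kappa n_s$. Hence

$$0\le\kappa+\phi_s/n_s\le2\kappa+\tfrac23<1.$$

The group masses satisfy $p(0,z)\ge\kappa/(2|\mathcal Z|)=\pi$, and $p(a,z)\ge(1-\kappa)/(2G|\mathcal Z|)\ge\pi$ for $a\ne0$. They are positive on $q$ because $v\in(0,\frac18)$. □

*Proof of Example 3.* We compute the localized shifts for $\tau\in\{t,\pi\}$, so $\tau\le1/32$, and apply Theorem 4.1. In all three rows, $D_{\rm TV}(P,Q)\asymp\delta$.

In the first row, $\Delta_\tau^\pm=\delta\tau$. In the second, $\Delta^+_\tau=\tau\delta/(1-\delta)\le\min\{\tau,\delta\}=\Delta_\tau^-$.

For the third row, let $\varphi$ be the standard normal density and $x_\tau\ge1$ its upper $\tau$-quantile. The density ratio is increasing and equals $1$ at $\delta/2$, so the optimal test functions are indicators of tails. Thus

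$$\Delta_\tau^-=\int_{x_\tau}^{x_\tau+\delta}\varphi\ \le\ \delta\varphi(x_\tau)\ \le\ \Delta_\tau^+=\int_{x_\tau-\delta}^{x_\tau}\varphi\ \le\ \delta\varphi(x_\tau)\exp(\delta x_\tau).$$

The standard Gaussian tail estimates give $\varphi(x_\tau)\asymp\tau x_\tau$ and $x_\tau\asymp\sqrt{\log(1/\tau)}$. Therefore $\min\{1,\Delta_\tau/\tau\}\asymp\min\{1,\delta\sqrt{\log(1/\tau)}\}$, which yields the stated entries. □
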